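\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Potential Argument for\\ Offline Primal-Dual Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning asks for a good policy when the only source of
information is a log of past transitions. Gabbianelli, Neu, Okolo and Papini
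showed that, in linear MDPs, a linear-time stochastic method comes within
$\varepsilon$ of any policy covered by the data after $O(\varepsilon^{-4})$
samples. Their proof, like the later analyses built on it, goes through the
Lagrangian of a relaxed linear program. We give a direct proof with no linear
program, Lagrangian or duality gap. The progress made by the two stochastic
updates contains the same weighted temporal-difference error with opposite
signs. Once this term is cancelled, a single potential is seen to drop in each
round by the suboptimality of the current policy, up to small errors. We
recover the full guarantee for the same algorithm, and the argument extends to
average rewards in a few lines.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), an agent must choose a policy using
only transitions that were recorded under some other \emph{behavior policy}
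\cite{Levine}. What it can achieve depends on what those transitions cover.
Classical guarantees need every policy to be covered \cite{MS}. More recent
ones need only \emph{partial coverage}, meaning coverage of the one policy that
the agent is compared with \cite{ZWB,Cheng}.

For infinite-horizon linear MDPs, Gabbianelli, Neu, Okolo and Papini
\cite{GNOP} obtained such a guarantee with a very light algorithm, which reads
each sample once and updates three vectors. Their proof is much heavier than
the method. It relaxes a linear program, reparametrizes its Lagrangian, and
eliminates two of the four variables. It then identifies the suboptimality with
a dynamic duality gap \cite{NO23}, splits the gap into three regrets, and
verifies that the updates are unbiased gradient estimates.

Hong and Tewari \cite{HT} and Neu and Okolo \cite{NO24} later reached the rate
$\widetilde O(\varepsilon^{-2})$ with other algorithms, and Ko, Tewari and Hong
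\cite{KTH} treated general function classes. These works keep the reduced
Lagrangian and add an analysis of its estimation error. This leads us to ask:

\begin{center}
\emph{Can the guarantee be read directly from the update rules?}
\end{center}

We show that it can. Each stochastic update moves a parameter relative to a
natural target. We write down the progress of both updates \emph{on one and the
same sample} and add the two expressions. The only term whose mean is not
evident cancels, and the rest is evaluated by the Bellman and flow equations.
We therefore never need to know which function the algorithm optimizes, or to
compute the mean of either update direction. The complete proof is
Section~\ref{sec:analysis}, and Table~\ref{tab} compares its ingredients with
those of the original.

\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & \textbf{Proof in \cite{GNOP}} & \textbf{This proof}\\
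\midrule
Relaxed linear program and its Lagrangian & yes & no\\
Auxiliary occupancies and reduced objective & yes & no\\
Duality gap and its decomposition & yes & no\\
Unbiasedness of the two gradient estimators & yes & no\\
Bellman and flow equations & yes & yes\\
Second moments, projection inequality, Hoeffding's lemma & yes & yes\\
\bottomrule
\end{tabular}
\caption{What the two proofs of the discounted guarantee use.}
\label{tab}
\end{table}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_D$ for the
projection onto the centered ball of radius $D$. For a scalar or vector
function $f$ of a state and an action, $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$.

\section{Preliminaries}

Consider a Markov decision process (MDP) with finite state space $\X$, finite
action space $\A$ with $|\A|\ge2$, transition kernel $p$, rewards
$r(x,a)\in[0,1]$, initial distribution $\nu_0$ and discount $\gamma\in[0,1)$.
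A policy $\pi$ has action-value function $q^\pi$, value function
$v^\pi=q^\pi(\cdot,\pi)$ and occupancy measure
$\mu^\pi(x,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P_\pi(X_i=x,A_i=a)$.
Its normalized return is
$\rho(\pi)=\ip{\mu^\pi}{r}=(1-\gamma)\ip{\nu_0}{v^\pi}$.

\begin{definition}[Linear MDP \cite{YW,Jin}]
The MDP is linear in known features $\varphi:\X\times\A\to\R^d$ if
$r(x,a)=\ip{\varphi(x,a)}{\omega}$ and $p(x'|x,a)=\ip{\varphi(x,a)}{\psi(x')}$
for some vectors $\omega$ and $\psi(x')$. We assume
$\|\varphi(x,a)\|\le D_\varphi$ throughout.
\end{definition}

Put $q_\theta(x,a)=\ip{\varphi(x,a)}{\theta}$. In a linear MDP,
$q^\pi=q_{\theta^\pi}$ with
$\theta^\pi=\omega+\gamma\sum_{x}\psi(x)v^\pi(x)$.

A \emph{sample} is a tuple $W=(X^0,X,A,R,X')$ with $X^0\sim\nu_0$, $R=r(X,A)$
and $X'\sim p(\cdot|X,A)$. We write $\E_B$ when $(X,A)$ is drawn from the
behavior distribution $\mu_B$, and $\E_*$ when it is drawn from $\mu^{\pi^*}$,
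where $\pi^*$ is an arbitrary fixed comparator policy. Both symbols integrate
over $W$ only. The Bellman equation for $\pi$ and the flow equation for $\pi^*$
read
\begin{align}
\E\bigl[R+\gamma v^\pi(X')-q^\pi(X,A)\bigm|X,A\bigr]&=0,\label{eq:bellman}\\
\E_*\bigl[(1-\gamma)v(X^0)+\gamma v(X')\bigr]&=\E_*[v(X)]
\qquad\text{for all }v:\X\to\R.\label{eq:flow}
\end{align}

\section{Algorithm and Main Results}

The data are $n$ independent samples with $(X,A)\sim\mu_B$. Abbreviate
$\varphi=\varphi(X,A)$ and let $\Lambda=\E_B[\varphi\varphi^\top]$, taken to be
invertible as in \cite{GNOP}. Fix $c\in\{\frac12,1\}$ and put
$u=\Lambda^{c-1}\varphi$. When $c=1$, the agent does not need to know
$\Lambda$. A sample determines a weight and a temporal-difference error,
\[
w_\beta=\ip{u}{\beta},\qquad
\delta_{\theta,\pi}=R+\gamma q_\theta(X',\pi)-q_\theta(X,A),
\]
and two update directions,
\[
g(W;\beta,\pi)=(1-\gamma)\varphi(X^0,\pi)
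+w_\beta\bigl(\gamma\varphi(X',\pi)-\varphi\bigr),
\qquad h(W;\theta,\pi)=\delta_{\theta,\pi}\,u .
\]

\paragraph{Algorithm 1 (from \cite{GNOP}).}
Start from any $\|\theta_0\|\le D_\theta$ and $\|\beta_1\|\le D_\beta$, and
from the uniform policy $\pi_1$. In round $t=1,\dots,T$, take $K$ new samples
$W_{t,1},\dots,W_{t,K}$ and make three updates.
\begin{enumerate}
\item \emph{Critic.} Set $\theta_{t,1}=\theta_{t-1}$ and
$\theta_{t,k+1}=\Pi_{D_\theta}\bigl(\theta_{t,k}-\eta\,g(W_{t,k};\beta_t,\pi_t)\bigr)$
for $k<K$. Let $\theta_t=\frac1K\sum_{k=1}^K\theta_{t,k}$.
\item \emph{Weights.} Set
$\beta_{t+1}=\Pi_{D_\beta}\bigl(\beta_t+\zeta\,h(W_{t,K};\theta_t,\pi_t)\bigr)$.
\item \emph{Policy.} Set
$\pi_{t+1}(a|x)\propto\pi_t(a|x)\exp\bigl(\alpha q_{\theta_t}(x,a)\bigr)$.
\end{enumerate}
The output $\piout$ is drawn uniformly from $\pi_1,\dots,\pi_T$. The algorithm
uses $n=KT$ samples.

\subsection{Main result}

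Coverage enters only through the mean feature vector of the comparator.

\begin{definition}[Coverage ratio \cite{GNOP}]
Let $\beta^*=\Lambda^{-c}\,\E_*[\varphi]$. The coverage ratio of $\pi^*$ is
$C_{\varphi,c}=\|\beta^*\|^2$.
\end{definition}

Let $M=D_\theta D_\varphi$. Let $0<S\le\widetilde S$ be any numbers with
$S^2\ge D_\beta^2\|\Lambda^{2c-1}\|$ and
$\widetilde S^2\ge D_\beta^2\Tr\Lambda^{2c-1}$. Because $\Lambda^0=I$ and
$\Tr\Lambda\le D_\varphi^2$, one may always take
\begin{equation}\label{eq:S}
S=D_\beta D_\varphi^{2c-1},\qquad \widetilde S=d^{1-c}S.
\end{equation}

\begin{theorem}\label{thm:main}
In a linear MDP, suppose that $\|\theta^\pi\|\le D_\theta$ for all $\pi$, and
let $\pi^*$ be any policy with $C_{\varphi,c}\le D_\beta^2$. Put
$G=2D_\varphi S$ and $H=3M\widetilde S/D_\beta$. For all positive step sizes,
Algorithm~1 satisfies
\begin{equation}\label{eq:main}
\E[\rho(\pi^*)-\rho(\piout)]\le
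\frac{2D_\theta^2}{\eta K}+\frac{2D_\beta^2}{\zeta T}+\frac{\log|\A|}{\alpha T}
+\frac{\eta G^2+\zeta H^2+\alpha M^2}{2}.
\end{equation}
With suitable tuning, the left side is at most $\varepsilon$ after
$n=O\bigl(\varepsilon^{-4}M^4S^2(\widetilde S^2+\log|\A|)\bigr)$ samples. In
particular, it suffices to have
\[
n=O\bigl(\varepsilon^{-4}D_\theta^4D_\varphi^{8c}D_\beta^4\,d^{2-2c}\log|\A|\bigr).
\]
\end{theorem}

The last bound is the main theorem of \cite[Theorem~3.2]{GNOP}. We state the
coverage condition and the directions $g,h$ as they are used in the proofs of
that paper. Its displayed versions differ slightly, and
Appendix~\ref{app:printed} deals with the differences. Substituting the usual
orders of magnitude gives the bound of its Corollary~3.3.

\begin{corollary}
If also $D_\varphi=O(1)$, $D_\theta=O(\sqrt d/(1-\gamma))$ and
$D_\beta^2=O(C_{\varphi,c})$, then
$n=O\bigl(d^{4-2c}C_{\varphi,c}^2(1-\gamma)^{-4}\varepsilon^{-4}\log|\A|\bigr)$
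samples suffice.
\end{corollary}

\section{Analysis}\label{sec:analysis}

The weight $w^*=w_{\beta^*}$ satisfies
$\E_B[w^*\varphi]=\Lambda^c\beta^*=\E_*[\varphi]$. In a linear MDP, each of
$R$, $q_\theta(X,A)$ and any function of $X'$ has a conditional mean given
$(X,A)$ that is linear in $\varphi$. Constants are functions of $X'$ too. Hence
\begin{equation}\label{eq:reweight}
\E_B[w^*\delta_{\theta,\pi}]=\E_*[\delta_{\theta,\pi}]
\qquad\text{and}\qquad \E_B[w^*]=1.
\end{equation}
The first lemma adds up the progress of the three updates towards $\theta^\pi$,
$\beta^*$ and $\pi^*$.

\begin{lemma}[Cancellation]\label{lem:cancel}
For all $\theta,\beta,\pi$, with $g=g(W;\beta,\pi)$ and $h=h(W;\theta,\pi)$,
\[
\rho(\pi^*)-\rho(\pi)=\E_B\ip{g}{\theta-\theta^\pi}+\E_B\ip{h}{\beta^*-\beta}
+\E_*\bigl[q_\theta(X,A)-q_\theta(X,\pi)\bigr].
\]
\end{lemma}

\begin{proof}
Write $v=q_\theta(\cdot,\pi)$, $\delta=\delta_{\theta,\pi}$ and
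$\delta^\pi=\delta_{\theta^\pi,\pi}$. On every sample,
\[
\ip{g}{\theta-\theta^\pi}=(1-\gamma)(v-v^\pi)(X^0)+w_\beta(\delta-\delta^\pi),
\qquad \ip{h}{\beta^*-\beta}=(w^*-w_\beta)\delta .
\]
In the sum, $w_\beta\delta$ cancels and leaves
\begin{equation}\label{eq:brackets}
\bigl[(1-\gamma)v(X^0)+w^*\delta\bigr]
-\bigl[(1-\gamma)v^\pi(X^0)+w_\beta\delta^\pi\bigr].
\end{equation}
The second bracket has mean $\rho(\pi)$ by \eqref{eq:bellman}, since $w_\beta$
is a function of $(X,A)$. By \eqref{eq:reweight} and then \eqref{eq:flow}, the
first has mean
\[
\E_*\bigl[(1-\gamma)v(X^0)+R+\gamma v(X')-q_\theta(X,A)\bigr]
=\rho(\pi^*)+\E_*\bigl[v(X)-q_\theta(X,A)\bigr].\qedhere
\]
\end{proof}

Next we bound the size of the steps when $\|\theta\|\le D_\theta$ and
$\|\beta\|\le D_\beta$. Since $\E_B[uu^\top]=\Lambda^{2c-1}$, we have
$\E_B[w_\beta^2]\le S^2$ and $\E_B\|u\|^2\le\widetilde S^2/D_\beta^2$. Taking
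$\beta=\beta^*$ and using \eqref{eq:reweight} shows that $S\ge1$. Moreover,
$\|g\|\le D_\varphi(1-\gamma+(1+\gamma)|w_\beta|)$, and
$|\delta_{\theta,\pi}|\le3M$ because $|q_\theta|\le M$ and
$0\le r\le q^\pi\le M$. Therefore
\begin{equation}\label{eq:moments}
\E_B\|g\|^2\le G^2,\qquad \E_B\|h\|^2\le H^2 .
\end{equation}

Our potential is the squared error of the weight parameter plus the log-loss of
the policy on the comparator's actions:
\[
V_t=\frac{\|\beta_t-\beta^*\|^2}{2\zeta}
+\frac1\alpha\,\E_*\Bigl[\log\frac1{\pi_t(A|X)}\Bigr]\ \ge\ 0 .
\]

\begin{lemma}[Drift]\label{lem:drift}
In every round,
\[
\E[\rho(\pi^*)-\rho(\pi_t)]\le\E[V_t-V_{t+1}]+\frac{2D_\theta^2}{\eta K}
+\frac{\eta G^2+\zeta H^2+\alpha M^2}{2}.
\]
\end{lemma}

\begin{proof}
We bound the three terms of Lemma~\ref{lem:cancel} at
$(\theta_t,\beta_t,\pi_t)$. If $y'=\Pi_D(y+sm)$ with $s>0$, and $\|z\|\le D$,
then expanding $\|y'-z\|^2\le\|y+sm-z\|^2$ gives
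\begin{equation}\label{eq:step}
\ip{m}{z-y}\le\frac{\|y-z\|^2-\|y'-z\|^2}{2s}+\frac s2\|m\|^2 .
\end{equation}
The sample $W_{t,k}$ is independent of $(\theta_{t,k},\beta_t,\pi_t)$, and
$W_{t,K}$ is independent of $(\theta_t,\beta_t,\pi_t)$. In expectation, these
samples therefore play the role of $W$ in Lemma~\ref{lem:cancel} and in
\eqref{eq:moments}.

\emph{Critic.} Apply \eqref{eq:step} with $z=\theta^{\pi_t}$ to the inner steps
$k=1,\dots,K$, where $\theta_{t,K+1}$ is defined by the same recursion for the
analysis only. Average over $k$ and take expectations. The distances telescope
and $\theta_t$ is the average of the $\theta_{t,k}$, so the first term has
expectation at most $2D_\theta^2/(\eta K)+\eta G^2/2$.

\emph{Weights.} By \eqref{eq:step} with $z=\beta^*$, the second term has
expectation at most
\[
\frac{\E\bigl[\|\beta_t-\beta^*\|^2-\|\beta_{t+1}-\beta^*\|^2\bigr]}{2\zeta}
+\frac{\zeta H^2}{2}.
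\]

\emph{Policy.} Hoeffding's lemma \cite[Lemma~A.1]{CBL} states that
$\log\E e^{\alpha Z}\le\alpha\E Z+\alpha^2M^2/2$ whenever $|Z|\le M$. Applied
to the normalizing constant of $\pi_{t+1}(\cdot|x)$, it gives
\[
q_{\theta_t}(x,a)-q_{\theta_t}(x,\pi_t)\le
\frac1\alpha\log\frac{\pi_{t+1}(a|x)}{\pi_t(a|x)}+\frac{\alpha M^2}{2}.
\]
Take $\E_*$ to bound the third term, and add the three bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Average Lemma~\ref{lem:drift} over $t$. Since $V_{T+1}\ge0$ and
$V_1\le2D_\beta^2/\zeta+\log|\A|/\alpha$, this gives \eqref{eq:main}. With
\[
\eta=\frac{2D_\theta}{G\sqrt K},\qquad \zeta=\frac{2D_\beta}{H\sqrt T},\qquad
\alpha=\frac{\sqrt{2\log|\A|}}{M\sqrt T},
\]
the right side of \eqref{eq:main} equals
$4MS/\sqrt K+M\bigl(6\widetilde S+\sqrt{2\log|\A|}\bigr)/\sqrt T$. This is at
most $\varepsilon$ for
\[
K=\bigl\lceil64M^2S^2/\varepsilon^2\bigr\rceil,\qquad
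T=\bigl\lceil4M^2\bigl(6\widetilde S+\sqrt{2\log|\A|}\bigr)^2/\varepsilon^2\bigr\rceil .
\]
All returns lie in $[0,M]$, so we may assume $\varepsilon<M$. As
$\widetilde S\ge S\ge1$, rounding up then costs only a constant factor, and
$n=KT$ obeys the first sample bound. The second follows from
$\widetilde S^2+\log|\A|=O(\widetilde S^2\log|\A|)$ and \eqref{eq:S}.
\end{proof}

\section{Extension to Average-Reward MDPs}

The same cancellation occurs without discounting. As in \cite{GNOP}, assume
that each policy has a long-run average reward $\rho(\pi)$ that does not depend
on the initial state. Assume also that the Bellman equation
\[
\E\bigl[R-\rho(\pi)+q^\pi(X',\pi)-q^\pi(X,A)\bigm|X,A\bigr]=0
\]
has a solution $q^\pi=q_{\theta^\pi}$ with $\|\theta^\pi\|\le D_\theta$. The
measure $\mu^{\pi^*}$ is now a stationary state-action distribution of $\pi^*$.

Algorithm~2 of \cite{GNOP} adds a scalar $\varrho\in[0,1]$ to the critic. It
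draws $A'\sim\pi(\cdot|X')$ and uses
\[
\delta=R-\varrho+q_\theta(X',\pi)-q_\theta(X,A),\qquad
g=w_\beta\bigl(\varphi(X',A')-\varphi\bigr),\qquad h=\delta u .
\]
Each inner step also moves $\varrho$ by $-\xi(1-w_\beta)$ and clips it to
$[0,1]$, and these iterates are averaged like those of $\theta$. The weight
update takes a separate sample, so $n=(K+1)T$.

\begin{theorem}\label{thm:avg}
In a linear MDP satisfying these assumptions, let $C_{\varphi,c}\le D_\beta^2$.
With suitable tuning, $\E[\rho(\pi^*)-\rho(\piout)]\le\varepsilon$ after
$n=O\bigl(\varepsilon^{-4}(1+M)^4S^2(\widetilde S^2+\log|\A|)\bigr)$ samples.
\end{theorem}

Under the normalization $D_\varphi\ge1$ and $M\ge1$, this gives
\cite[Theorem~5.3]{GNOP} with $D_\varphi^{8c}$ in place of
$D_\varphi^{12c-2}$. The proof is in Appendix~\ref{app:avg}.

\section{Discussion and Final Remarks}

The algorithm and the targets $\beta^*$ and $\theta^{\pi_t}$ come from
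\cite{GNOP}, which builds on \cite{NO23}. If one computes the means of $g$ and
$h$, Lemma~\ref{lem:cancel} becomes the three-term decomposition obtained by
combining Lemmas~4.1 and~4.2 of \cite{GNOP}. The shortest earlier account of
that decomposition that we know is in \cite{HT}, and it also starts from the
reduced Lagrangian. Our contribution is to obtain it directly for the
directions that the algorithm uses. This replaces the construction of the
objective, the two lemmas on the gap, and both unbiasedness calculations.

The two brackets in \eqref{eq:brackets} are instances of the doubly robust
estimator of off-policy evaluation, which Tang et al.\ \cite{Tang} related to
Lagrangian duality. Jiang and Huang \cite{JH} used the Bellman and flow
equations in place of duality to study exact max-min solutions, and we evaluate
the brackets in the manner of their two evaluation-error lemmas. Performance
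decompositions that avoid linear programming also appear in \cite{Cheng,Zhu},
for critics that solve an empirical optimization problem in each round.

The one-step bounds are standard. Inequality \eqref{eq:step} is the usual step
in the analysis of online gradient descent \cite{Zink}, and the policy part of
$V_t$ is familiar from exponential weights in MDPs \cite{EKM,AKLM}. A potential
that combines a relative entropy with a squared distance was used by Wang
\cite{Wang} for tabular primal-dual learning.

Finally, the proof shows where linearity of the MDP is needed: only for the
existence of $\theta^\pi$ and for \eqref{eq:reweight}. Theorem~\ref{thm:main}
thus holds in any MDP with these two properties. We have not improved the
exponent of $\varepsilon$. The methods of \cite{HT,NO24} do so by reusing the
whole dataset in every round.

\appendix
\section*{Supplementary Material}

\section{The Original Statement as Printed}\label{app:printed}

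The proof of Theorem~\ref{thm:main} does not use this appendix. It records
three places where the displays in \cite{GNOP} differ from what is proved there.

\paragraph{The coverage condition.}
The printed hypothesis is $C_{\varphi,c}\le D_\beta$. The original proof needs
$\|\beta^*\|\le D_\beta$, which is our hypothesis. The printed one implies ours
whenever $D_\beta\ge1$. This is automatic if $c=\frac12$ or $D_\varphi\le1$,
because \eqref{eq:reweight} gives
$1\le\E_B[(w^*)^2]\le D_\varphi^{4c-2}C_{\varphi,c}$.

For $c=1$ and large $D_\varphi$, the square cannot be omitted. Multiplying the
features by $L$ turns $(D_\varphi,D_\theta,C_{\varphi,1})$ into
$(LD_\varphi,D_\theta/L,C_{\varphi,1}/L^2)$. With $D_\beta=C_{\varphi,1}$, the
claimed sample size would vanish like $L^{-4}$ while the learning problem
stayed the same.

\paragraph{The weight direction.}
The pseudocode in \cite{GNOP} leaves the factor $\Lambda^{c-1}$ out of $h$. The
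factor is present in the definition of the estimator (Equation~(9) there) and
in its analysis, and we keep it.

\paragraph{The critic direction.}
The second-moment calculation in \cite[Lemma~B.1]{GNOP} is carried out for our
$g$. Equation~(10) and the pseudocode there show $\ip{\varphi}{\beta}u$ in
place of $w_\beta\varphi$. The two coincide when $c=1$. When $c=\frac12$, they
have the same mean $\Lambda^c\beta$, but the argument for \eqref{eq:moments}
gives the displayed variant only the bound $G=2D_\varphi\widetilde S$. The
tuning of Section~\ref{sec:analysis} would then lose a factor $d$. A different
tuning shows that this variant also attains the stated rate.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, the displayed variant with
$K=2$ can be tuned to reach expected suboptimality $\varepsilon$ after
$O(\varepsilon^{-4}M^4S\widetilde S^2\log|\A|)$ samples. Since $S\ge1$, this is
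within the last bound of Theorem~\ref{thm:main} under the choice \eqref{eq:S}.
\end{proposition}

\begin{proof}
Let $G=2D_\varphi\widetilde S$. Let $g_t$ be the direction used in the single
inner step of round $t$. Its mean given the earlier rounds is
$\bar g_t=\E_B[g(W;\beta_t,\pi_t)]$. With $\zeta=2D_\beta/(H\sqrt T)$,
Lemma~\ref{lem:cancel} and the weight and policy steps of
Lemma~\ref{lem:drift} give
\begin{equation}\label{eq:two}
\E[\rho(\pi^*)-\rho(\piout)]\le
\frac1T\sum_{t=1}^T\E\ip{\bar g_t}{\theta_t-\theta^{\pi_t}}
+\frac{2D_\beta H}{\sqrt T}+\frac{\log|\A|}{\alpha T}+\frac{\alpha M^2}{2}.
\end{equation}
Cut the rounds into blocks of length $N$. Fix a block and let $\sigma$ be its
first policy. Since $\theta_t$ is the midpoint of $\theta_{t-1}$ and
$\Pi_{D_\theta}(\theta_{t-1}-\eta g_t)$, we have
$\|\theta_t-\theta_{t-1}\|\le\eta\|g_t\|/2$ and, by convexity,
\[
\|\theta_t-\theta^\sigma\|^2\le\|\theta_{t-1}-\theta^\sigma\|^2
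-\eta\ip{g_t}{\theta_{t-1}-\theta^\sigma}+\eta^2\|g_t\|^2/2 .
\]
So the average of $\E\ip{\bar g_t}{\theta_t-\theta^\sigma}$ over the block is
at most $4D_\theta^2/(\eta N)+\eta G^2$. For $\eta=2D_\theta/(G\sqrt N)$, this
equals $4D_\theta G/\sqrt N$.

It remains to replace $\theta^\sigma$ by $\theta^{\pi_t}$. Within the block,
$\pi_t\propto\sigma\exp(f)$ with $|f|\le\alpha NM$. Along the path of policies
proportional to $\sigma\exp(sf)$, $s\in[0,1]$, the derivative of the mean of
$q^\sigma(x,\cdot)$ is its covariance with $f(x,\cdot)$. Hence
$\Delta(x)=q^\sigma(x,\pi_t)-v^\sigma(x)$ satisfies $|\Delta|\le\alpha NM^2$.
The first display in the proof of Lemma~\ref{lem:cancel}, together with
\eqref{eq:bellman} for $\sigma$ and $\pi_t$, gives
\[
\ip{\bar g_t}{\theta^\sigma-\theta^{\pi_t}}=\rho(\sigma)-\rho(\pi_t)
+\E_B\bigl[(1-\gamma)\Delta(X^0)+\gamma w_{\beta_t}\Delta(X')\bigr].
\]
The Bellman equation for $\sigma$ and the flow equation for $\pi_t$ give the
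performance difference identity
$\rho(\pi_t)-\rho(\sigma)=\sum_{x,a}\mu^{\pi_t}(x,a)\Delta(x)$ of \cite{KL}.
Since $\E_B|w_{\beta_t}|\le S$ and $S\ge1$, the last display is at most
$2S\alpha NM^2$.

We may assume $\varepsilon<M$. Take $N=\lceil(D_\theta G/\varepsilon)^2\rceil$
and $\alpha=\varepsilon/(SNM^2)$. Let $T$ be the least multiple of $N$ that
exceeds both $\log|\A|/(\alpha\varepsilon)$ and $(D_\beta H/\varepsilon)^2$.
Then \eqref{eq:two} is at most $10\varepsilon$, and $n=2T$ has the claimed
order. Rescaling $\varepsilon$ finishes the proof.
\end{proof}

\section{Proof for the Average-Reward Setting}\label{app:avg}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $\delta^\pi$ be the value of $\delta$ at
$(\theta,\varrho)=(\theta^\pi,\rho(\pi))$. After averaging over $A'$, the term
$w_\beta\delta$ cancels as before:
\[
\ip{g}{\theta-\theta^\pi}+(1-w_\beta)(\varrho-\rho(\pi))+\ip{h}{\beta^*-\beta}
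=[\varrho+w^*\delta]-[\rho(\pi)+w_\beta\delta^\pi].
\]
The second bracket has mean $\rho(\pi)$ by the Bellman equation. The argument
for \eqref{eq:reweight} applies to the new $\delta$, and $X$ and $X'$ have the
same law under $\E_*$. So the first bracket has mean
$\rho(\pi^*)+\E_*[q_\theta(X,\pi)-q_\theta(X,A)]$. This is
Lemma~\ref{lem:cancel} with one additional critic term.

Since $\E_B[(1-w_\beta)^2]\le4S^2$, the critic step of Lemma~\ref{lem:drift},
applied on $[0,1]$, bounds the expectation of that term by
$1/(2\xi K)+2\xi S^2$. The moment bounds \eqref{eq:moments} hold with
$G=2D_\varphi S$ and $H=(1+2M)\widetilde S/D_\beta$. Choose
$\xi=1/(2S\sqrt K)$, and choose the other step sizes by the formulas in
Section~\ref{sec:analysis}. The same potential then gives
\[
\E[\rho(\pi^*)-\rho(\piout)]\le\frac{(2+4M)S}{\sqrt K}
+\frac{(2+4M)\widetilde S+M\sqrt{2\log|\A|}}{\sqrt T}.
\]
We may assume $\varepsilon<1$. The least $K$ and $T$ that make each term at
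most $\varepsilon/2$ give the stated sample size.
\end{proof}

\end{document}
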